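\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
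\newcommand{\hX}{\widehat X}
\newcommand{\hpi}{\widehat\pi_{\lambda,h}}

\title{\bfseries A One-Step Transport Proof of Complexity Bounds for\\
Moreau--Yosida Unadjusted Langevin Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bias and complexity bounds that Xin and Zhang
obtained with a Poisson corrector for the Moreau--Yosida unadjusted Langevin
algorithm (MYULA). Let $\pi\propto e^{-f-g}$, with
$mI\preceq\nabla^2f\preceq L_fI$ and $g$ convex and $G$-Lipschitz. Whenever
$h(L_f+\lambda^{-1})\le1$, the invariant law of MYULA and the smoothed target
satisfy
\[
  \sqrt m\,W_2(\pi_\lambda,\hpi)\le 8R\sqrt{L_f}\,h+25R\sqrt G\,h^{3/4},
\]
where $R\le G+(\sup\tr\nabla^2f)^{1/2}$. This implies their bound in every
parameter regime, removes its logarithm, and gives their
$\widetilde O(\varepsilon^{-4/3})$ iteration complexity. The proof examines one
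step of the chain from one optimal coupling. It uses no diffusion, no Poisson
equation, and no second derivative of the Moreau envelope.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:introduction}

Posterior distributions with sparsity or total-variation priors often have the
composite form
\[
  \pi(\mathrm dx)\propto\exp\{-f(x)-g(x)\}\dd x,\qquad x\in\R^d.
\]
Here $f$ is $m$-strongly convex and $L_f$-smooth, while $g$ is only convex and
$G$-Lipschitz. The Moreau--Yosida unadjusted Langevin algorithm (MYULA) of
\citet{DMP2018} samples approximately from $\pi$ by iterating
\begin{equation}\label{eq:myula}
  \hX_{k+1}=\hX_k-h\nabla(f+g_\lambda)(\hX_k)+\sqrt{2h}\,\xi_{k+1},
\end{equation}
where $g_\lambda$ is the Moreau envelope of $g$ and the $\xi_k$ are independent
standard Gaussian vectors.

The hard part of the analysis is to compare the invariant law $\hpi$
of~\eqref{eq:myula} with $\pi_\lambda\propto e^{-f-g_\lambda}$ without paying
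for the worst-case curvature $\lambda^{-1}$ of $g_\lambda$. \citet{XZcorrector}
bounded this bias by $O(h)+\widetilde O(h^{3/4})$, with $\lambda$ entering only
through a logarithm, and deduced an iteration complexity of
$\widetilde O(\varepsilon^{-4/3})$. Our purpose is to prove their two main
theorems by a much simpler argument.

\paragraph{Main result.}
For $0<h(L_f+\lambda^{-1})\le1$, Theorem~\ref{thm:bias} states that
\[
  \sqrt m\,W_2(\pi_\lambda,\hpi)\le 8R\sqrt{L_f}\,h+25R\sqrt G\,h^{3/4},
\]
with the constant $R$ of~\eqref{eq:R}. The right-hand side does not involve
$\lambda$. Theorem~\ref{thm:complexity} converts this into an iteration bound
for $\pi$. Corollary~\ref{cor:XZ} recovers Theorems~5.1 and~5.2 of
\citet{XZcorrector}, with their hypotheses, their step size, and their
dependence on every parameter.

\paragraph{Proof approach.}
Write $U_\lambda=f+g_\lambda$ and let $X\sim\pi_\lambda$. The proof rests on two
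observations.

The first is that, given a noisy observation $Y=X+\sqrt h\,\xi$, the shifted
point $X+h\nabla U_\lambda(X)$ has mean exactly $Y$, and its conditional law is
close to $N(Y,hI)$. Thus the shift acts on $\pi_\lambda$ like the addition of
Gaussian noise of variance $2h$, up to a \emph{centered} error. We couple the
shifted point optimally with $\hX\sim\hpi$ and use invariance once. After two
squares are expanded, this bounds
$\E\ip{\nabla U_\lambda(\hX)-\nabla U_\lambda(X)}{\hX-X}$ in terms of increments
of $\nabla U_\lambda$.

The second is that $\nabla g_\lambda$ is cocoercive in $L^1$, with a constant
free of $\lambda$, as soon as one of its two arguments has law $\pi_\lambda$.
The other argument and the coupling are arbitrary. This one inequality controls
every increment of $\nabla g_\lambda$ that occurs.

Earlier work is discussed in Section~\ref{sec:related}.
Sections~\ref{sec:preliminaries}--\ref{sec:results} list the classical facts we
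use, the assumptions, and the results. Section~\ref{sec:main-proof} derives the
results from the two observations, which are proved in
Sections~\ref{sec:shift} and~\ref{sec:cocoercivity}.

\section{Related Work}\label{sec:related}

\paragraph{MYULA and averaged curvature.}
Moreau smoothing entered Langevin sampling through \citet{Pereyra2016} and
\citet{DMP2018}. Like \citet{DMM2019}, we treat the gradient step and the
Gaussian step separately. \citet{XZtrace} showed that the curvature of
$g_\lambda$ may be charged on average, and proved the smoothing bias bound
$\sqrt m\,W_2(\pi_\lambda,\pi)\le G^2\lambda/4$. We use that bound, and include
a proof in Appendix~\ref{app:known}.

\paragraph{Poisson correctors.}
For $g=0$, \citet{PW2026} proved the bias bound $6L_f\sqrt d\,h$. They couple
the chain with the Langevin diffusion and shift the diffusion by the solution of
a discrete Poisson equation, which centers the local errors. The closest work to
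ours is \citet{XZcorrector}, who extend this method to MYULA. Their extension
needs $L^p$ bounds on the corrector from the multiplier theorem of
\citet{CD2017}, a semigroup estimate based on weak Hessians and the reverse
Poincar\'e inequality, and a curvature estimate obtained by differentiating the
diffusion with respect to the endpoint of its Brownian motion.

We owe to \citet{PW2026} the idea of centering the error by a shift of order
$h$. Our shift is the explicit field $h\nabla U_\lambda$, and none of the tools
just listed is needed. The constant $R$, and the use of integration by parts to
bound the mean curvature of $g_\lambda$ by $GR$, come from
\citet[Lemma~7.1]{XZcorrector}. Inequality~\eqref{eq:heat} below is a
first-order counterpart of that bound.

\paragraph{Near-linear bias for smaller steps.}
In a later paper, \citet{XZlinear} bound the bias by $\widetilde O(R^2h)$ and
obtain $\widetilde O(\varepsilon^{-1})$ iterations for fixed model parameters.
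Up to logarithms, they require
\[
  h\left[\frac{L_f\tau_f}{m}+\frac{L_fR}{\sqrt m}
  +\frac{GR}{m\lambda}+R^2+\frac1\lambda\right]\le c,
  \qquad \tau_f=\sup\tr\nabla^2f.
\]
Their proof combines regularity for a Poisson equation, R\'enyi bounds on
stationary density ratios, and weighted heat estimates. That result has the
better exponent, which we do not recover. It does not cover the whole range
$h(L_f+\lambda^{-1})\le c$ of the theorem considered here. The same paper
contains drift moment bounds comparable to~\eqref{eq:third-moment}.

\paragraph{Origins of the other ingredients.}
The conditional law of $X$ given $X+\sqrt h\,\xi$ is the backward step of the
proximal sampler \citep{TP2018,LST2021,CCSW2022}; here it serves only as a tool
of analysis. The formula for its mean is the classical score identity for
convolutions \citep{Blachman1965}, a form of Tweedie's formula
\citep{Efron2011}. Coupling a centered noise optimally with a Gaussian, so that
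a cross term vanishes, is also a known device; \citet{PaulinWhalley2026} use it
for stochastic gradient Langevin dynamics. Our $L^1$ cocoercivity inequality
adapts the textbook proof of the Baillon--Haddad theorem
\citep[Theorem~2.1.5]{Nesterov2004} by choosing the test point at random.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Basic notation}

We write $\norm\cdot$ and $\ip\cdot\cdot$ for the Euclidean norm and inner
product, $\Law(X)$ for the law of $X$, $S_\#\mu$ for the image of $\mu$ under a
map $S$, and $\KL$ for relative entropy. The space $\cP_2(\R^d)$ of laws with
finite second moment carries the Wasserstein distance $W_2$, whose square is the
infimum of $\E\norm{X-Y}^2$ over couplings. The letter $C$ denotes a universal
constant.

Suppose that $V$ is strongly convex with Lipschitz gradient, and let
$\nu\propto e^{-V}$. Then $\nu$ has Gaussian tails, and the divergence theorem
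on large balls gives
\begin{equation}\label{eq:ibp}
  \int\ip{F}{\nabla V}\dd\nu=\int\Div F\dd\nu
\end{equation}
for every $C^1$ vector field $F$ such that $F$ and $\Div F$ grow at most
polynomially.

\subsection{Moreau--Yosida regularization and cocoercivity}

For $g$ convex and $G$-Lipschitz and $\lambda>0$, put
\[
  g_\lambda(x):=\min_{y\in\R^d}
  \Bigl\{g(y)+\frac{\norm{x-y}^2}{2\lambda}\Bigr\}.
\]
This function is convex and differentiable, $\nabla g_\lambda$ is
$\lambda^{-1}$-Lipschitz, and $\norm{\nabla g_\lambda}\le G$. For any
differentiable convex $V$ and $h>0$, the map $x\mapsto x+h\nabla V(x)$ is a
bijection of $\R^d$ whose inverse, $\prox_{hV}$, is $1$-Lipschitz. If moreover
$\nabla V$ is $L$-Lipschitz, the Baillon--Haddad theorem states that
\begin{equation}\label{eq:BH}
  \norm{\nabla V(y)-\nabla V(x)}^2\le L\ip{\nabla V(y)-\nabla V(x)}{y-x}.
\end{equation}
These facts can be found in \citet{BC2017}.

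\subsection{Transport inequalities}

Optimal couplings exist, the space $(\cP_2(\R^d),W_2)$ is complete, and $W_2^2$
is jointly convex: for random probability measures $\alpha,\beta$ with mixtures
$\E\alpha,\E\beta$,
\begin{equation}\label{eq:mixture}
  W_2^2(\E\alpha,\E\beta)\le\E\,W_2^2(\alpha,\beta).
\end{equation}
See \citet[Theorems~4.1, 6.18, and~4.8]{Villani2009}. If $\nu\propto e^{-V}$ and
$V$ is $m$-strongly convex, Talagrand's inequality
\citep{Talagrand1996,BL2000} reads
\begin{equation}\label{eq:talagrand}
  m\,W_2^2(\rho,\nu)\le2\KL(\rho\,\Vert\,\nu),\qquad\rho\in\cP_2(\R^d).
\end{equation}
Let $\gamma$ be a Gaussian law with covariance $hI$, and let
$\mathrm d\rho/\mathrm d\gamma$ be positive and $C^1$. The logarithmic Sobolev
inequality of \citet{Gross1975} states that
$\KL(\rho\,\Vert\,\gamma)\le\frac h2\int
\norm{\nabla\log(\mathrm d\rho/\mathrm d\gamma)}^2\dd\rho$. Together
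with~\eqref{eq:talagrand}, it gives
\begin{equation}\label{eq:WI}
  W_2^2(\rho,\gamma)\le
  h^2\int\Bigl\lVert\nabla\log\frac{\mathrm d\rho}{\mathrm d\gamma}
  \Bigr\rVert^2\dd\rho.
\end{equation}

\section{Problem Setup and Standing Assumptions}\label{sec:setup}

The target is $\pi\propto e^{-f-g}$. The following hypotheses are those of
\citet{XZcorrector}, and they are in force from now on.

\begin{assumption}[Smooth component]\label{ass:f}
We have $f\in C^2(\R^d)$ and $mI\preceq\nabla^2f\preceq L_fI$ everywhere, with
$0<m\le L_f<\infty$. We set $\tau_f:=\sup_x\tr\nabla^2f(x)\le dL_f$.
\end{assumption}

\begin{assumption}[Nonsmooth component]\label{ass:g}
For some $G>0$, $g$ is a convex $G$-Lipschitz function on $\R^d$.
\end{assumption}

Given $\lambda,h>0$, let
\[
  U_\lambda:=f+g_\lambda,\qquad
  \pi_\lambda\propto e^{-U_\lambda},\qquad
  L_\lambda:=L_f+\lambda^{-1},
\]
and let $Q_{\lambda,h}$ be the Markov kernel of~\eqref{eq:myula}. The next two
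lemmas are known: the first is standard, and the second is due to
\citet[Proposition~5.9]{XZtrace}. Both are proved in Appendix~\ref{app:known}.

\begin{lemma}[Contraction]\label{lem:contraction}
If $0<hL_\lambda\le1$, then
$W_2(\mu Q_{\lambda,h},\nu Q_{\lambda,h})\le(1-mh)W_2(\mu,\nu)$ for all
$\mu,\nu\in\cP_2(\R^d)$, and $Q_{\lambda,h}$ has exactly one invariant law
$\hpi$ in $\cP_2(\R^d)$.
\end{lemma}

\begin{lemma}[Smoothing bias]\label{lem:moreau-bias}
For every $\lambda>0$, $\sqrt m\,W_2(\pi_\lambda,\pi)\le G^2\lambda/4$.
\end{lemma}

\section{Main Results}\label{sec:results}

Let
\begin{equation}\label{eq:R}
  R:=\frac{G+\sqrt{G^2+4\tau_f}}2,
  \qquad\text{so that}\qquad
  \max\{G,\sqrt{\tau_f}\}\le R\le G+\sqrt{\tau_f}.
\end{equation}

\begin{theorem}[Invariant-measure bias at fixed smoothing]\label{thm:bias}
Let Assumptions~\ref{ass:f}--\ref{ass:g} hold, let $\lambda>0$, and let
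$0<hL_\lambda\le1$. Then the unique invariant law $\hpi\in\cP_2(\R^d)$ of
$Q_{\lambda,h}$ satisfies
\begin{equation}\label{eq:bias}
  \sqrt m\,W_2(\pi_\lambda,\hpi)\le 8R\sqrt{L_f}\,h+25R\sqrt G\,h^{3/4}.
\end{equation}
\end{theorem}

\begin{theorem}[End-to-end complexity]\label{thm:complexity}
Let Assumptions~\ref{ass:f}--\ref{ass:g} hold. Given $\varepsilon>0$, take
$\lambda=\varepsilon/G^2$ and
\begin{equation}\label{eq:hstar}
  0<h\le h_\star:=\min\left\{
  \frac1{L_f+G^2/\varepsilon},\;
  \frac{\varepsilon}{64R\sqrt{L_f}},\;
  \Bigl(\frac{\varepsilon}{200R\sqrt G}\Bigr)^{4/3}\right\}.
\end{equation}
Let $\mu_0\in\cP_2(\R^d)$ and $\Delta_0:=\sqrt m\,W_2(\mu_0,\pi)$. Then
\begin{equation}\label{eq:N}
  \sqrt m\,W_2(\mu_0Q_{\lambda,h}^N,\pi)\le\varepsilon
  \qquad\text{for every integer}\quad
  N\ge\frac1{mh}\log\Bigl(1+\frac{2\Delta_0}\varepsilon\Bigr).
\end{equation}
For $h=h_\star$, the least such $N$ is at most
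\begin{equation}\label{eq:N-explicit}
  1+\frac Cm\left[L_f+\frac{G^2+R\sqrt{L_f}}\varepsilon
  +\frac{G^{2/3}R^{4/3}}{\varepsilon^{4/3}}\right]
  \log\Bigl(1+\frac{2\Delta_0}\varepsilon\Bigr).
\end{equation}
\end{theorem}

To state the bounds of \citet{XZcorrector} in their original form, set
\begin{gather*}
  K:=2G+\frac{L_f}{\sqrt m}(\sqrt d+2),\qquad
  \ell_{h,\lambda}:=1+\log\Bigl(e+\frac{\sqrt h}{G\sqrt d\,\lambda}\Bigr),\qquad
  \ell_\varepsilon:=1+\log(e+\varepsilon^{-1}),\\
  A:=R(\sqrt m+\sqrt{L_f})+L_f\sqrt d,\qquad
  B(\ell):=G\sqrt R+K\sqrt G\,d^{1/4}\ell^2.
\end{gather*}

\begin{corollary}[The bounds of Xin and Zhang]\label{cor:XZ}
If $0<hL_\lambda\le1$, then
\begin{equation}\label{eq:XZ-bias}
  \sqrt m\,W_2(\pi_\lambda,\hpi)\le8Ah+25B(\ell_{h,\lambda})h^{3/4}.
\end{equation}
Next, let $0<\varepsilon\le1$, $\lambda=\varepsilon/G^2$, $c=200^{-4/3}$, and
\[
  h_\varepsilon:=c\min\left\{\frac1{L_f+G^2/\varepsilon},\;
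  \frac\varepsilon A,\;
  \Bigl(\frac\varepsilon{B(\ell_\varepsilon)}\Bigr)^{4/3}\right\}.
\]
Then $\sqrt m\,W_2(\mu_0Q_{\lambda,h_\varepsilon}^N,\pi)\le\varepsilon$ for every
$\mu_0\in\cP_2(\R^d)$ and every integer
$N\ge\frac2{mh_\varepsilon}\log(2+\Delta_0/\varepsilon)$. The least such $N$ is
at most
\begin{equation}\label{eq:XZ-N}
  1+\frac Cm\left[L_f+\frac{G^2+A}\varepsilon
  +\frac{G^{4/3}R^{2/3}+K^{4/3}G^{2/3}d^{1/3}\ell_\varepsilon^{8/3}}
  {\varepsilon^{4/3}}\right]
  \log\Bigl(2+\frac{\Delta_0}\varepsilon\Bigr),
\end{equation}
which is $\widetilde O(\varepsilon^{-4/3})$ when the model and $\mu_0$ are fixed.
\end{corollary}

\section{Proof of the Main Results}\label{sec:main-proof}

We first state the two observations from the introduction and then deduce the
results from them.

\subsection{The shifted target and the two technical inputs}

Fix $\lambda>0$. In what follows, $X$ has law $\pi_\lambda$, $X'$ is an arbitrary
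square-integrable random vector on the same probability space, and
$\xi\sim N(0,I)$ is independent of $(X,X')$. For $h>0$, define
\begin{gather*}
  S_h(x):=x+h\nabla U_\lambda(x),\qquad
  w(x):=\norm{\nabla f(x)}+G,\\
  \Gamma_h:=\E\norm{\nabla U_\lambda(X+\sqrt h\,\xi)-\nabla U_\lambda(X)}^2.
\end{gather*}

\begin{proposition}[The shift acts like centered noise]\label{prop:shift}
For every $h>0$,
\begin{equation}\label{eq:shift}
  W_2^2\bigl((S_h)_\#\pi_\lambda,\;\Law(X'+\sqrt{2h}\,\xi)\bigr)
  \le\E\norm{X-X'}^2+4h^2\Gamma_h.
\end{equation}
\end{proposition}

The essential feature of~\eqref{eq:shift} is that $\E\norm{X-X'}^2$ has
coefficient one and there is no cross term.

\begin{proposition}[Drift moments and $L^1$ cocoercivity]\label{prop:coco}
For every $h>0$,
\begin{align}
  \bigl(\E\,w(X)^3\bigr)^{1/3}&\le3R,\label{eq:third-moment}\\
  \bigl(\E\norm{\nabla g_\lambda(X')-\nabla g_\lambda(X)}\bigr)^2
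  &\le48GR\;\E\ip{\nabla g_\lambda(X')-\nabla g_\lambda(X)}{X'-X},
  \label{eq:coco}\\
  \Gamma_h&\le2L_fR^2h+48G^2R\sqrt h.\label{eq:Gamma}
\end{align}
\end{proposition}

The proofs are in Sections~\ref{sec:shift} and~\ref{sec:cocoercivity},
respectively.

\subsection{Proof of the fixed-smoothing theorem}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Lemma~\ref{lem:contraction} provides $\hpi$. Let $(Z,\hX)$ be an optimal coupling
of $(S_h)_\#\pi_\lambda$ and $\hpi$, and put $X:=S_h^{-1}(Z)$, so that
$X\sim\pi_\lambda$. Define
\begin{align*}
  \delta_f&:=\nabla f(\hX)-\nabla f(X),&
  D_f&:=\E\ip{\delta_f}{\hX-X},\\
  \delta_g&:=\nabla g_\lambda(\hX)-\nabla g_\lambda(X),&
  D_g&:=\E\ip{\delta_g}{\hX-X}.
\end{align*}
Both $D_f$ and $D_g$ are finite and nonnegative. Strong convexity gives
$mW_2^2(\pi_\lambda,\hpi)\le D_f$, so it suffices to bound $D_f$.

\medskip
\noindent\textbf{Step 1: invariance.}
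Apply Proposition~\ref{prop:shift} with $X'=\hX-h\nabla U_\lambda(\hX)$. By
invariance, $X'+\sqrt{2h}\,\xi$ has law $\hpi$. By optimality, the left-hand side
of~\eqref{eq:shift} is therefore $\E\norm{Z-\hX}^2$, and
\[
  \E\norm{X-\hX+h\nabla U_\lambda(X)}^2
  \le\E\norm{X-\hX+h\nabla U_\lambda(\hX)}^2+4h^2\Gamma_h.
\]
Expand both squares, cancel $\E\norm{X-\hX}^2$, and divide by $h$:
\begin{equation}\label{eq:key}
  2D_f+2D_g\le
  h\,\E\bigl[\norm{\nabla U_\lambda(\hX)}^2-\norm{\nabla U_\lambda(X)}^2\bigr]
  +4h\Gamma_h.
\end{equation}

\noindent\textbf{Step 2: absorption.}
Let $v:=\nabla f(X)+\nabla g_\lambda(\hX)$. Then
$\nabla U_\lambda(\hX)=v+\delta_f$ and $\nabla U_\lambda(X)=v-\delta_g$. Both $v$
and $\nabla U_\lambda(X)$ have norm at most $w(X)$. Adding and subtracting
$\norm v^2$, we get
\begin{equation}\label{eq:three-terms}
  \norm{\nabla U_\lambda(\hX)}^2-\norm{\nabla U_\lambda(X)}^2
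  \le\norm{\delta_f}^2+2w(X)\norm{\delta_f}+2w(X)\norm{\delta_g}.
\end{equation}
By~\eqref{eq:BH}, $\E\norm{\delta_f}^2\le L_fD_f$. Since $hL_f\le1$,
Cauchy--Schwarz and~\eqref{eq:third-moment} give
\begin{equation}\label{eq:f-terms}
  h\,\E\bigl[\norm{\delta_f}^2+2w(X)\norm{\delta_f}\bigr]
  \le D_f+6Rh\sqrt{L_fD_f}
  \le\tfrac32D_f+18L_fR^2h^2.
\end{equation}
For the last term of~\eqref{eq:three-terms}, the bound $\norm{\delta_g}\le2G$
and~\eqref{eq:coco} with $X'=\hX$ give
\[
  \bigl(\E\norm{\delta_g}^{3/2}\bigr)^2
  \le2G\bigl(\E\norm{\delta_g}\bigr)^2\le96G^2RD_g.
\]
Apply H\"older's inequality with exponents $3$ and $3/2$. With
$a:=51GR^2h^{3/2}$, and because $27\cdot96\le51^2$,
\begin{equation}\label{eq:g-term}
  h\,\E\bigl[w(X)\norm{\delta_g}\bigr]
  \le3Rh\,(96G^2RD_g)^{1/3}\le(a^2D_g)^{1/3}\le a+D_g.
\end{equation}
Insert \eqref{eq:three-terms}--\eqref{eq:g-term} and~\eqref{eq:Gamma}
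into~\eqref{eq:key}. The terms $2D_g$ cancel, and $G\le R$ leaves
\[
  \tfrac12D_f\le(18+8)L_fR^2h^2+(102+192)GR^2h^{3/2}.
\]
Hence $mW_2^2(\pi_\lambda,\hpi)\le52L_fR^2h^2+588GR^2h^{3/2}$, which
implies~\eqref{eq:bias}.
\end{proof}

\begin{remark}\label{rem:smooth}
The condition $hL_\lambda\le1$ served only to produce $\hpi$. Steps~1 and~2
prove~\eqref{eq:bias} for any invariant law in $\cP_2(\R^d)$ as soon as
$hL_f\le1$. Taking $g=0$ and letting $G\downarrow0$ gives the bound
$8\sqrt{L_f\tau_f}\,h\le8L_f\sqrt d\,h$. So the argument also reproves the
theorem of \citet{PW2026}, with $8$ in place of $6$.
\end{remark}

\subsection{Proof of the end-to-end complexity theorem}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
By~\eqref{eq:hstar}, we have $hL_\lambda\le1$, and each term on the right
of~\eqref{eq:bias} is at most $\varepsilon/8$. Lemma~\ref{lem:moreau-bias} adds
$\varepsilon/4$, so $\sqrt m\,W_2(\hpi,\pi)\le\varepsilon/2$. For $N$ as
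in~\eqref{eq:N}, Lemma~\ref{lem:contraction} gives
\[
  \sqrt m\,W_2(\mu_0Q_{\lambda,h}^N,\hpi)
  \le e^{-mhN}\sqrt m\,W_2(\mu_0,\hpi)
  \le e^{-mhN}\Bigl(\Delta_0+\frac\varepsilon2\Bigr)\le\frac\varepsilon2.
\]
Adding the two bounds proves~\eqref{eq:N}. For~\eqref{eq:N-explicit}, bound
$1/h_\star$ by the sum of the reciprocals of the three entries
in~\eqref{eq:hstar}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:XZ}]
Since $m\le L_f$, we have $R\le G+\sqrt{dL_f}\le K$. Therefore
\[
  R\sqrt{L_f}\le A,\qquad R\sqrt G\le B(\ell)\quad\text{for all }\ell\ge1.
\]
It follows that~\eqref{eq:bias} implies~\eqref{eq:XZ-bias} and that
$h_\varepsilon\le h_\star$. As $\log(1+2t)\le2\log(2+t)$ for $t\ge0$, the accuracy
claim is a case of~\eqref{eq:N}. To get~\eqref{eq:XZ-N}, bound $1/h_\varepsilon$ by
a sum of three reciprocals and use $(s+t)^{4/3}\le2(s^{4/3}+t^{4/3})$ on the two
terms of $B(\ell_\varepsilon)$.
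\end{proof}

\section{Gaussian Observations and the Shifted Target}\label{sec:shift}

\subsection{The conditional mean}

Let $h>0$ and $Y:=X+\sqrt h\,\xi$. The conditional law of $X$ given $Y=y$ is
\[
  \rho_y(\mathrm dx)\propto
  \exp\Bigl\{-U_\lambda(x)-\frac{\norm{x-y}^2}{2h}\Bigr\}\dd x.
\]

\begin{lemma}[Exact centering]\label{lem:centering}
For every $y\in\R^d$, the law $(S_h)_\#\rho_y$ has mean $y$. Consequently,
\begin{equation}\label{eq:score}
  \E[\xi\mid Y]=\sqrt h\,\E[\nabla U_\lambda(X)\mid Y].
\end{equation}
\end{lemma}

\begin{proof}
The potential of $\rho_y$ has gradient $(S_h(x)-y)/h$. This has mean zero under
$\rho_y$, by~\eqref{eq:ibp} with $F$ constant. Since
$S_h(X)-Y=h\nabla U_\lambda(X)-\sqrt h\,\xi$, identity~\eqref{eq:score} follows.
\end{proof}

\subsection{Comparison with Gaussian noise}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
Fix $y$ and set
\[
  \sigma(y)^2:=\int\norm{\nabla U_\lambda(x)-\nabla U_\lambda(y)}^2
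  \rho_y(\mathrm dx),
  \qquad
  \gamma_y:=N\bigl(y-h\nabla U_\lambda(y),\,hI\bigr).
\]
Then $\nabla\log(\mathrm d\rho_y/\mathrm d\gamma_y)(x)
=\nabla U_\lambda(y)-\nabla U_\lambda(x)$, so~\eqref{eq:WI} gives
$W_2(\rho_y,\gamma_y)\le h\sigma(y)$. The translation
$\theta(x):=x+h\nabla U_\lambda(y)$ maps $\gamma_y$ to $N(y,hI)$, and its distance
from $S_h$ in $L^2(\rho_y)$ is $h\sigma(y)$. Hence
\[
  W_2\bigl((S_h)_\#\rho_y,N(y,hI)\bigr)
  \le W_2\bigl((S_h)_\#\rho_y,\theta_\#\rho_y\bigr)
  +W_2(\theta_\#\rho_y,\theta_\#\gamma_y)
  \le2h\sigma(y).
\]
By Lemma~\ref{lem:centering}, the two laws on the left have the same mean. Take
an optimal coupling of them and translate its second component by $y'-y$. The
cross term has expectation zero, so for every $y'\in\R^d$,
\begin{equation}\label{eq:conditional}
  W_2^2\bigl((S_h)_\#\rho_y,N(y',hI)\bigr)\le\norm{y-y'}^2+4h^2\sigma(y)^2.
\end{equation}
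Now evaluate~\eqref{eq:conditional} at $y=Y$ and $y'=Y':=X'+\sqrt h\,\xi$. The
mixture of the random measure $(S_h)_\#\rho_Y$ is $(S_h)_\#\pi_\lambda$, and that
of $N(Y',hI)$ is $\Law(X'+\sqrt{2h}\,\xi)$. Moreover, $Y-Y'=X-X'$ and
$\E\,\sigma(Y)^2=\Gamma_h$. Thus~\eqref{eq:mixture} yields~\eqref{eq:shift}.
\end{proof}

\section{Drift Moments and Averaged Cocoercivity}\label{sec:cocoercivity}

We prove the three assertions of Proposition~\ref{prop:coco} in order.

\subsection{The third moment of the drift}

\begin{proof}[Proof of~\eqref{eq:third-moment}]
The field $F:=\norm{\nabla f}\nabla f$ is $C^1$, because $z\mapsto\norm zz$ is.
Since $0\preceq\nabla^2f\preceq\tau_fI$,
\[
  \Div F=\norm{\nabla f}\tr\nabla^2f
  +\frac{\ip{\nabla f}{\nabla^2f\,\nabla f}}{\norm{\nabla f}}
  \le2\tau_f\norm{\nabla f},
\]
where the quotient is read as $0$ when $\nabla f=0$. Also
$\ip F{\nabla U_\lambda}\ge\norm{\nabla f}^3-G\norm{\nabla f}^2$. Let
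$r:=(\E\norm{\nabla f(X)}^3)^{1/3}<\infty$. By~\eqref{eq:ibp}, Jensen's
inequality, and~\eqref{eq:R},
\[
  r^3\le Gr^2+2\tau_fr\le Rr^2+2R^2r.
\]
This says $r(r+R)(r-2R)\le0$, so $r\le2R$. Therefore
$(\E\,w(X)^3)^{1/3}\le r+G\le3R$.
\end{proof}

Applying~\eqref{eq:score} with $h=t^2$ and using $\norm{\nabla U_\lambda}\le w$,
we obtain, for every $t>0$,
\begin{equation}\label{eq:heat}
  \E\ip{\nabla g_\lambda(X+t\xi)}{\xi}
  =t\,\E\ip{\nabla g_\lambda(X+t\xi)}{\nabla U_\lambda(X)}\le3GRt.
\end{equation}

\subsection{Cocoercivity from a random test point}

\begin{proof}[Proof of~\eqref{eq:coco}]
Write $\delta:=\nabla g_\lambda(X')-\nabla g_\lambda(X)$ and
$D:=\E\ip\delta{X'-X}$. For $u\in\R^d$, convexity at $X'$ and then at $X$ gives
\begin{align*}
  g_\lambda(X+u)
  &\ge g_\lambda(X')+\ip{\nabla g_\lambda(X')}{X+u-X'}\\
  &\ge g_\lambda(X)+\ip{\nabla g_\lambda(X')}{u}-\ip\delta{X'-X}.
\end{align*}
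After rearrangement,
\[
  \ip\delta u\le\ip\delta{X'-X}
  +\bigl[g_\lambda(X+u)-g_\lambda(X)-\ip{\nabla g_\lambda(X)}u\bigr].
\]
Both terms on the right are nonnegative, so the left-hand side may be replaced by
its positive part. Take $u=s\xi$ with $s\ge0$ and average. Let
$\kappa=0.398\ldots$ be the mean of the positive part of a standard normal
variable; note that $\kappa^2\ge1/8$. Since $\xi$ is centered and independent of
$(X,X')$,
\begin{align*}
  \kappa s\,\E\norm\delta
  &\le D+\E\bigl[g_\lambda(X+s\xi)-g_\lambda(X)\bigr]\\
  &=D+\int_0^s\E\ip{\nabla g_\lambda(X+t\xi)}\xi\dd t
  \le D+\tfrac32GRs^2,
\end{align*}
by~\eqref{eq:heat}. The choice $s=\kappa\,\E\norm\delta/(3GR)$ gives
$(\E\norm\delta)^2\le6\kappa^{-2}GRD\le48GRD$.
\end{proof}

\subsection{Gaussian increments of the drift}

\begin{proof}[Proof of~\eqref{eq:Gamma}]
Let $Y=X+\sqrt h\,\xi$, and note that $\nabla f(X)$ and $\nabla g_\lambda(X)$ are
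uncorrelated with $\xi$. By~\eqref{eq:BH}, and then by~\eqref{eq:ibp} for the law
of $\xi$,
\[
  \E\norm{\nabla f(Y)-\nabla f(X)}^2
  \le L_f\sqrt h\,\E\ip{\nabla f(Y)}\xi
  =L_fh\,\E\tr\nabla^2f(Y)\le L_fR^2h.
\]
By~\eqref{eq:heat}, $\E\ip{\nabla g_\lambda(Y)-\nabla g_\lambda(X)}{Y-X}\le3GRh$.
Inequality~\eqref{eq:coco} holds for every joint law with first marginal
$\pi_\lambda$, and so applies to the pair $(X,Y)$. It gives
\[
  \E\norm{\nabla g_\lambda(Y)-\nabla g_\lambda(X)}^2
  \le2G\,\E\norm{\nabla g_\lambda(Y)-\nabla g_\lambda(X)}
  \le2G\sqrt{48GR\cdot3GRh}=24G^2R\sqrt h.
\]
Finally, $\Gamma_h$ is at most twice the sum of these two bounds.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The $O(h)+O(h^{3/4})$ bias of MYULA follows from one use of invariance, once the
invariant law is compared with the image of $\pi_\lambda$ under
$x\mapsto x+h\nabla U_\lambda(x)$. An exact conditional mean takes the place of
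the Poisson corrector, and an $L^1$ cocoercivity inequality takes the place of the
curvature estimates along coupled paths. The resulting bound has explicit
constants, is uniform in $\lambda$, and implies both main theorems of
\citet{XZcorrector}.

\appendix

\section{Contraction and the Smoothing Bias}\label{app:known}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Fix $x,y\in\R^d$, and put $z:=x-y$ and
$\eta:=\nabla U_\lambda(x)-\nabla U_\lambda(y)-mz$. The function
$U_\lambda-\frac m2\norm\cdot^2$ is convex with $(L_\lambda-m)$-Lipschitz
gradient, so $\ip\eta z\ge0$. Since $h(L_\lambda-m)\le1-mh$,
inequality~\eqref{eq:BH} gives $h\norm\eta^2\le(1-mh)\ip\eta z$. Two MYULA steps
from $x$ and $y$ with the same noise differ by $(1-mh)z-h\eta$, and
\[
  \norm{(1-mh)z-h\eta}^2
  =(1-mh)^2\norm z^2-2h(1-mh)\ip\eta z+h^2\norm\eta^2
  \le(1-mh)^2\norm z^2.
\]
Starting from an optimal coupling of $\mu$ and $\nu$ proves the contraction. The
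drift grows at most linearly, so $Q_{\lambda,h}$ preserves the complete space
$\cP_2(\R^d)$. Banach's theorem then gives a unique fixed point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moreau-bias}]
Let $\varphi:=g-g_\lambda$. Choosing $y=x$ in the definition of $g_\lambda$ shows
that $\varphi\ge0$. The Lipschitz bound on $g$ shows that
$\varphi\le\sup_{t\ge0}\{Gt-t^2/(2\lambda)\}=G^2\lambda/2$. Hoeffding's lemma
\citep{Hoeffding1963} states that $\log\E e^{\zeta-\E\zeta}\le b^2/8$ for every
random variable $\zeta$ with values in $[0,b]$. Since
$\pi_\lambda\propto e^\varphi\pi$,
\[
  \KL(\pi\,\Vert\,\pi_\lambda)
  =\log\int e^\varphi\dd\pi-\int\varphi\dd\pi\le\frac{G^4\lambda^2}{32}.
\]
Now apply~\eqref{eq:talagrand} with $\nu=\pi_\lambda$.
\end{proof}

\end{document}
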